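\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cl}[1]{\left[#1\right]^+_{\uparrow}}
\newcommand{\lmax}{l^{\max}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\seed}{\mathrm{seed}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\halt}{\mathrm{halt}}
\newcommand{\trip}{\mathrm{trip}}
\newcommand{\arm}{\mathrm{arm}}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\vc}{v_{\mathrm{circ}}}
\newcommand{\vr}{v_{\mathrm{res}}}
\newcommand{\Lim}{\mathsf{Lim}}
\newcommand{\Store}{\mathsf{Store}}
\newcommand{\Logic}{\mathsf{Logic}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Amp}{\mathsf{Amp}}
\newcommand{\Hold}{\mathsf{Hold}}
\newcommand{\Lock}{\mathsf{Lock}}

\begin{document}
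\title{Stability of Deficit Round-Robin Networks with Per-Port Quanta Is Undecidable at Arbitrarily Low Utilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Worst-case analyses of networks with Deficit Round-Robin (DRR) return infinite delay bounds on some underloaded networks, and it is then unknown whether the network or the analysis is at fault. We show that no algorithm can tell in general. We consider token-bucket sources and ports that transmit at exactly their line rate; line rates and quanta may differ from port to port. From a two-counter machine and an arbitrarily small $\varepsilon>0$, we construct a network with the following property. If the machine halts, delays are bounded for every choice of token buckets that keeps the utilization below $100\%$. If it does not halt, the backlog can grow linearly at utilization $\varepsilon$. The network has four classes, none of which has a cyclic dependency; alternatively, every flow can have its own class. The result extends to every work-conserving scheduler with bounded relative fairness, and to per-flow Generalized Processor Sharing. It follows that, in this model, the critical utilization cannot be approximated within any constant factor, and that the worst-case delay of stable networks has no computable bound. It also follows that every valid analysis method that terminates fails, at utilization $\varepsilon$, on some network that is stable at all utilizations below $100\%$.
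\end{abstract}

\section{Introduction}
Deficit Round-Robin (DRR)~\cite{DRR} shares a link among several queues in proportion to their \emph{quanta}, and hands the share of an empty queue to the others. In a time-sensitive network, each queue holds one class of flows, the sources are constrained by token buckets, and one needs delay bounds that hold for every behavior of the sources. The first question about such a network is whether finite bounds exist, i.e., whether the network is \emph{stable}.

The service left to one class depends on the bursts of the other classes, and these bursts depend on the service that they received upstream. Tabatabaee, Bouillard and Le Boudec~\cite{TBL} handle this loop with PLP-DRR, a method for general topologies that combines the DRR service curves of~\cite{TL} with the linear programs of~\cite{plp}. A finite result proves stability. They point out that an infinite result leaves the question open. The same gap exists for Generalized Processor Sharing (GPS), the ideal scheduler that DRR approximates: Parekh and Gallager~\cite{PG} prove stability when the weights treat flows consistently across nodes, and Ajmone Marsan et al.~\cite{AM} study instabilities of underloaded GPS networks. For FIFO networks, Andrews~\cite{And} shows that instability can occur at arbitrarily low utilization. Bouillard~\cite{Bou18} gives sufficient conditions for stability in network calculus and notes that the general problem is open. One may hope that a better method will find the true stability region of a DRR network, or at least approximate it. We show that there is no such method.

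Undecidability of stability is known in other queueing models. Gamarnik~\cite{Gam02} proves it for generalized priority policies. The closest results are by Gamarnik and Katz. In~\cite{GK09} they treat static-priority networks with periodic arrivals, a given initial state, some finite buffers that drop jobs, and some zero service times. In~\cite{GK15} they treat the Skorokhod problem with a given initial state. These reductions follow the evolution produced by one prescribed input. They do not extend to our setting, where stability concerns all admissible inputs: a token-bucket source may pause at any moment and thus corrupt a simulated computation. Moreover, our networks drop nothing, DRR never blocks a class completely, and we want the utilization to be low.

The contributions of this paper are the following. They concern networks whose ports transmit at exactly their line rate, with line rates and quanta chosen per port, and with no limit on the network size or the path lengths.

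$\bullet$ We prove that no algorithm distinguishes the networks that are stable under all token-bucket traffic of utilization below $1$ from those that are unstable at utilization $\varepsilon$, however small $\varepsilon$ is (Theorem~\ref{thm:main}). This holds with four feed-forward classes, and with one flow per class. The loop between classes is therefore enough to cause undecidability, without any FIFO multiplexing.

$\bullet$ We deduce that every valid, terminating analysis method diverges at utilization $\varepsilon$ on some network that is stable at every utilization below $1$, that the critical utilization cannot be approximated, and that finite worst-case delays have no computable bound (Corollary~\ref{cor:limits}).

$\bullet$ The proof works at the packet level and uses only work conservation and bounded relative fairness. It also yields the result for per-flow GPS networks (Corollary~\ref{cor:gps}).

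Section~\ref{sec:model} defines the model and Section~\ref{sec:bg} collects background. Section~\ref{sec:overview} states the results and outlines the reduction. Section~\ref{sec:blocks} presents its two building blocks and Section~\ref{sec:net} assembles them. Proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}
\subsection{Deficit Round-Robin Scheduling}
A \emph{node} $v$ is an output port. It has a line rate $R^v$ and, for every class $c$, an infinite FIFO queue with a quantum $Q_c^v>0$. DRR visits the non-empty queues cyclically. A visit adds the quantum to the deficit of the queue, and packets are then sent, and charged to the deficit, as long as the deficit covers them. The deficit is cleared if the queue is empty at the end of a transmission.

Let $D_c^v(s,t)$ be the number of bits of class $c$ transmitted by $v$ during $(s,t)$. We say that a node is \emph{$\kappa$-fair} if:

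(A1) It transmits at rate exactly $R^v$ whenever it holds data, and never faster.

(A2) If class $c$ is backlogged throughout $(s,t)$, then $D^v_{c'}(s,t)/Q^v_{c'}\le D^v_c(s,t)/Q^v_c+\kappa$ for every class $c'$.

A node is \emph{fair} if it is $\kappa$-fair for some $\kappa$. With packets of size at most $\lmax$, DRR is $\kappa$-fair for $\kappa=1+2\lmax/\min_c Q^v_c$ (cf.~\cite{DRR}). Indeed, if $p$ visits of $c'$ overlap $(s,t)$, then $c'$ sends at most $pQ^v_{c'}+\lmax$ bits, while $c$ has $p-1$ complete visits and sends at least $(p-1)Q^v_c-\lmax$ bits. In the terms of~\cite{TBL}, (A1) combines the strict service curve $t\mapsto R^vt$ with line shaping at the same rate.

\subsection{Network Model and Stability}
A \emph{network} consists of finitely many nodes and flows. Every flow has a fixed class and a fixed path that visits no node twice. A packet joins its queue at the next node as soon as its last bit has been transmitted. As in~\cite{TBL}, the graph of class $c$ has an edge $(v,u)$ when some flow of class $c$ visits $u$ just after $v$. The class is \emph{feed-forward} if this graph is acyclic.

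A \emph{traffic specification} gives $\lmax$ and, for every flow $f$, a rate $r_f$ and a burst $b_f$. The source of $f$ may emit any packets of size at most $\lmax$, provided that it emits at most $b_f+r_fx$ bits in every interval of length $x$. The \emph{utilization} is $\max_v\sum_{f\text{ crosses }v}r_f/R^v$.

A \emph{trajectory} is an evolution from the empty state that is allowed by the specification, and $B(t)$ is its total backlog. The network is \emph{stable} under the specification if $B(t)$ is bounded uniformly over all times and trajectories. Since (A1) and (A2) guarantee a positive rate to every class, this is equivalent to all worst-case delays being finite. All parameters given to an algorithm are rational.

\section{Background}\label{sec:bg}
\subsection{Unused Capacity of a Node}
For a function $X$ of time, let $\cl{X}(t)=\sup_{0\le s\le t}\max(X(s),0)$. This map is $1$-Lipschitz for the supremum norm. If $X$ is continuous, $\cl{X}$ is constant on every interval on which $\cl{X}>X$.

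The \emph{unused capacity} of node $v$ is $I^v(s,t)=R^v(t-s)-\sum_cD^v_c(s,t)$. Let $\mathrm{In}(t)$ be the backlog of $v$ at time $0$ plus its arrivals up to time $t$. By the input-output relation of a constant-rate server~\cite{LBT},
\begin{equation}\label{eq:idle}
I^v(0,\cdot)=\cl{R^vt-\mathrm{In}}.
\end{equation}
Here and below, $t$ also denotes the identity function. We also use the concatenation property~\cite{LBT}: if each node of a tandem offers a flow rate $R$ with bounded latency, then so does the tandem.

\subsection{Two-Counter Machines}
A two-counter machine is a finite program that acts on two non-negative integers, both initially $0$. An instruction either increments a counter and jumps, or tests a counter, or halts. A test jumps to one instruction if the counter is $0$; otherwise it decrements the counter and jumps to another. Whether such a machine halts is undecidable~\cite{Minsky}.

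\section{Main Result and Overview of the Reduction}\label{sec:overview}
\begin{theorem}[Undecidability with a Gap in Utilization]\label{thm:main}
There is an algorithm that, given a two-counter machine $\cM$, a rational $\varepsilon\in(0,1/2]$ and an integer $\kappa\ge3$, outputs a network $\cN$ with per-node line rates and integer quanta, and a traffic specification $\cS$ with utilization $\varepsilon$ and $\lmax=1$, such that:
\begin{enumerate}
\item If $\cM$ halts and the nodes are fair, then $\cN$ is stable under every traffic specification of utilization less than $1$.
\item If $\cM$ does not halt and the nodes are $\kappa$-fair, then $\cN$ has a trajectory under $\cS$ with $\limsup_{t\to\infty}B(t)/t>0$.
\end{enumerate}
Both items apply to DRR. The network has four classes, all feed-forward. Both items also hold if every flow is given its own class.
\end{theorem}

Given a network and a specification, multiply all rates $r_f$ by a common factor. The \emph{critical utilization} is the supremum of the utilizations in $[0,1)$ at which the network is then stable.

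\begin{corollary}[Limits of Worst-Case Analysis]\label{cor:limits}
Consider the DRR networks of Section~\ref{sec:model} with four feed-forward classes, or those with one flow per class. Fix a rational $\varepsilon\in(0,1/2]$.
\begin{enumerate}
\item Stability under a given specification of utilization $\varepsilon$ is undecidable.
\item Consider any method that always terminates and returns valid, possibly infinite, delay bounds. There is a network that is stable under every specification of utilization less than $1$, and for which the method returns an infinite bound under some specification of utilization $\varepsilon$.
\item No algorithm computes the critical utilization within a fixed factor, or within a fixed additive error less than $1/2$.
\item No computable function of the network and the specification bounds the worst-case delay of all stable instances.
\end{enumerate}
\end{corollary}

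A \emph{GPS network} has one flow per class and forwards data as a fluid, without packetization. Its trajectories are all the evolutions that satisfy (A1) and (A2) with $\kappa=0$.

\begin{corollary}[GPS Networks]\label{cor:gps}
Regard $\cN$ as a GPS network. If $\cM$ halts, it is stable under every specification of utilization less than $1$. Otherwise, it is unstable under $\cS$.
\end{corollary}

The reduction uses three groups of flows, which act on each other in a loop.

$\bullet$ \emph{Reset flows} hold back the circuit flows, which accumulate backlog.

$\bullet$ When they are released, the \emph{circuit flows} simulate $\cM$. As they draw on their backlog, the sources cannot disturb the simulation. Each step lasts half as long as the previous one, so that the whole computation fits in a finite time. If no halting is seen, the circuit flows then hold back the first amplifier flow.

$\bullet$ \emph{Amplifier flows} turn the resulting burst into a much longer one, which holds back the reset flows.

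If $\cM$ does not halt, every turn of this loop at least doubles the backlog. If $\cM$ halts, we must show that the sources cannot close the loop in any other way. Two features prevent it. First, circuit flows and reset flows block each other, like the two routes in the network of Rybko and Stolyar~\cite{RS}; this forces every simulation to start from an empty circuit. Second, holding back the first amplifier flow requires the circuit flows to be present together; hence a simulation in which one of them runs out of data has no effect.

\section{Two Building Blocks}\label{sec:blocks}
\subsection{Limiters and Gates}\label{sec:gates}
All nodes in the construction are ordinary nodes, used in one of two ways. A \emph{limiter} is a node whose quanta are all $1$. A \emph{gate} is specified by one or two \emph{low flows}, a set of limiters called its \emph{feeders}, and a \emph{spare rate} $\delta>0$:

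$\bullet$ Its line rate $R$ is $\delta$ plus the sum of the line rates of its feeders.

$\bullet$ Apart from the low flows, it is crossed exactly by the flows that leave its feeders, called its \emph{high flows}. The gates are numbered once and for all. Just after a limiter, a flow crosses all gates fed by this limiter, in increasing order.

$\bullet$ At the gate, each low flow is alone in its class and has quantum $1$. The other classes have quantum $Q=\lceil4R/\delta\rceil$.

\begin{theorem}[Service Left by a Gate]\label{thm:gate}
In a network of $\kappa$-fair limiters and gates, the high flows have backlog $O(1)$ at every gate. The number of bits of low flows that a gate transmits during $(s,t)$ satisfies
\begin{equation}\label{eq:gate}
D_{\mathrm{low}}(s,t)\le\delta(t-s)+\sum_{\text{feeders }u}I^u(s,t)+O(1),
\end{equation}
with equality up to $O(1)$ if the gate holds data of low flows throughout $(s,t)$. The constants can be computed from $\kappa$, $\lmax$ and the specifications of the gates. They depend neither on the sources nor on the nodes that are not gates or feeders.
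\end{theorem}
The proof is in Section~\ref{sec:pgate}. By (A2), two low flows that are both backlogged share this service equally, up to $\kappa$.

\subsection{Circuits That Tolerate Bounded Errors}\label{sec:circ}
A \emph{circuit} is a finite system of equations between functions of time,
\begin{equation}\label{eq:unit}
Y_i=\cl{\theta_it+\textstyle\sum_jw_{ij}Y_j-e_i},
\end{equation}
one for each \emph{unit} $i$, where $\theta_i\ge0$ and the $w_{ij}$ are dyadic rationals. One unit has $e_i=e_\seed$ and another has $e_i=e_\off$; these two functions are the \emph{inputs}. All other $e_i$ are $0$. One unit, the \emph{output} $Y_\out$, appears in no right-hand side. A circuit is \emph{normal} if its units have colors in $\mathbb{Z}/3\mathbb{Z}$ such that $w_{ij}\neq0$ implies $w_{ij}=-1/2$ and $\mathrm{color}(j)=\mathrm{color}(i)-1$.

Let $E\ge0$ and $\tau\ge0$. An \emph{$E$-run with seed $\tau$} on $[0,T]$ is a family of continuous non-decreasing functions $Y_i,e_\seed,e_\off$ that vanish at $0$, satisfy every equation~\eqref{eq:unit} up to an additive error $E$, and satisfy $|\cl{t-e_\seed}-\min(t,\tau)|\le E$.

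\begin{theorem}[Simulation of a Machine in Finite Time]\label{thm:circuit}
From $\cM$, one can compute a normal circuit and a constant $K$ such that:
\begin{enumerate}
\item If $\cM$ halts, then every $0$-run with $e_\off=0$, whatever $\tau$ and $T$, satisfies $Y_\out(t)-Y_\out(s)\ge t-s$ for $0\le s\le t\le T$.
\item If $\cM$ does not halt, $E>0$ and $\tau\ge KE$, then every $E$-run with seed $\tau$ on $[0,6\tau]$ such that $e_\off(t)\ge\min(t,KE)-E$ satisfies $|Y_\out(t)-\min(t,4\tau)-(t-5\tau)^+|\le KE$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:pcirc}. In item~2), the output pauses during $[4\tau,5\tau]$; in item~1), it never pauses. The error $E$ accounts for packets. Only about $\log_2(\tau/E)$ steps are simulated before the data become as small as the error, and the offset $e_\off$ prevents the error from being mistaken for halting.

\section{The Network}\label{sec:net}
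\subsection{Flows and Nodes}
Take the circuit of Theorem~\ref{thm:circuit} and let
\[
\Theta=1+2\sum_{i\ne\out}\theta_i,\qquad P=\lceil8\Theta/\varepsilon\rceil,\qquad L=P+1+2\max_i\theta_i.
\]
Replace the output unit by $4P$ identical copies. The flows are the following.

$\bullet$ The circuit flows are a \emph{signal flow} $f_i$ and a \emph{ballast flow} $f_i'$ for every unit $i$, and two flows $f_\seed$ and $f_\off$. Let $N$ be their number. Each has a private limiter $\Lim(f)$ of rate $L$, and they share a limiter $\vc$ of rate $1$.

$\bullet$ There are $m=3H$ reset flows, which share a limiter $\vr$ of rate $H$. Here $H$ is an integer that exceeds by at least $1$ the line rate of every gate $\Logic(i)$ of Table~\ref{tab:gates}. In particular, $H>L+1$.

$\bullet$ The amplifier flows are $g_0$ and $g_i,g_i'$ for $1\le i\le k$. We set $g_0'=g_0$. Each has a private limiter of rate $P$.

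The circuit and reset flows enter through a common limiter $\vin$ of rate $1/2$. We let
\[
\lambda=\frac{\varepsilon}{4(N+m)},\qquad\gamma=1+\frac{2\Theta-\lambda}{P},
\]
and we choose $k$ such that
\begin{equation}\label{eq:k}
\lambda^2(\gamma-1)\gamma^{k-1}\ge210\,NHP.
\end{equation}

\begin{table}[h]
\centering
\caption{The Gates}\label{tab:gates}
\begin{tabular}{|l|l|l|l|}
\hline
Gate&Low flows&Feeders&Spare rate\\\hline
$\Store(f)$, $f$ a circuit flow&$f$&$\vr$&$\lambda$\\
$\Logic(i)$, $i$ a unit&$f_i,f_i'$&$\Lim(f_j)$ for all $j$ with $w_{ij}\ne0$; also&$2(L-\theta_i)$\\
&&$\Lim(f_\seed)$ or $\Lim(f_\off)$ if $i$ has that input&\\
$\Chk$&$g_0$&$\Lim(f)$ for all circuit flows $f\ne f_\seed$&$\lambda$\\
$\Amp(g_i,j)$, $0\le j<i\le k$&$g_i$&$\Lim(g_j')$&$\lambda$\\
$\Amp(g_i',j)$, $0\le j<i\le k$&$g_i'$&$\Lim(g_j)$&$\lambda$\\
$\Hold(f)$, $f$ a reset flow&$f$&$\Lim(g_k)$&$\lambda$\\
$\Lock(f)$, $f$ a reset flow&$f$&$\vc$&$\lambda$\\\hline
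\end{tabular}
\end{table}

The paths are as follows, where $*$ stands for the gates fed by the preceding limiter:
\begin{align*}
f\in\{f_i,f_i'\}:&\quad\vin,\ \Store(f),\ \Logic(i),\ \Lim(f),\ *,\ \vc,\ *\\
f=f_\seed:&\quad\vin,\ \Store(f),\ \Lim(f),\ *,\ \vc,\ *\\
f=f_\off:&\quad\vin,\ \Store(f),\ J\text{ more private limiters of rate }L,\ \Lim(f),\ *,\ \vc,\ *\\
f\text{ a reset flow}:&\quad\vin,\ \Hold(f),\ \Lock(f),\ \vr,\ *\\
g_0:&\quad\Chk,\ \Lim(g_0),\ *\\
g\in\{g_i,g_i'\},\ i\ge1:&\quad\Amp(g,0),\ \dots,\ \Amp(g,i-1),\ \Lim(g),\ *
\end{align*}
The $J$ extra limiters serve as a delay line; $J$ is chosen in Section~\ref{sec:punstable}.

The reason for this design is the following. Let $Y_i$ be the unused capacity of $\Lim(f_i)$, and let $e_\seed$ and $e_\off$ be half the unused capacities of $\Lim(f_\seed)$ and $\Lim(f_\off)$. Let $X_i=\theta_it+\sum_jw_{ij}Y_j-e_i$. By Theorem~\ref{thm:gate}, while $f_i$ and $f_i'$ are both backlogged at $\Logic(i)$, each of them receives the cumulative service
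\begin{equation}\label{eq:embed}
Lt-X_i(t)+O(1).
\end{equation}
Then~\eqref{eq:idle}, applied to $\Lim(f_i)$ or $\Lim(f_i')$, becomes~\eqref{eq:unit}.

\subsection{Classes and Traffic Specification}\label{sec:classes}
The classes are $0,1,2,3$. If unit $i$ has color $c$, then $f_i$ is in class $c$ and $f_i'$ is in class $c+1 \bmod 3$. If $i$ has an input, the corresponding flow $f_\seed$ or $f_\off$ is in class $c-1\bmod3$. The reset flows and $g_0$ are in class $3$. For $i\ge1$, $g_i$ is in class $0$ and $g_i'$ is in class $1$.

Table~\ref{tab:gates} shows that, at every gate, each low flow is alone in its class. This is all that the proofs use, and it also holds with one class per flow. Every class is feed-forward, because its flows respect the following order: $\vin$; the gates where the class is low, each of which is crossed by only one flow of the class; the private limiters and $\vr$; the gates fed by these limiters; $\vc$; the gates fed by $\vc$.

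In $\cS$, circuit and reset flows have rate $2\lambda$ and amplifier flows have rate $2\Theta$. All bursts are $1$, except that of $g_0$, which is chosen in Section~\ref{sec:punstable}. The circuit and reset flows have total rate $\varepsilon/2$, so $\vin$ has utilization $\varepsilon$. Every other node has line rate at least $1$. At most two amplifier flows cross a node, and such a node has line rate at least $P\ge8\Theta/\varepsilon$. Hence $\cS$ has utilization $\varepsilon$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:gate}}\label{sec:pgate}
We use induction on the number of the gate. Between a feeder and the gate, high flows cross only gates with smaller numbers, where their backlog is bounded. So the high traffic that reaches the gate in any interval equals the output of the feeders up to a constant $b$. In an interval of length $x$, it is at most $(R-\delta)x+b$.

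Let $x=2(b+2\kappa+1)/\delta$ and let $n$ be the number of high classes. If the high backlog exceeds $nRx$ at time $t$, some high class remains backlogged throughout $(t,t+x)$. By (A2), the low flows then send at most $2(Rx/Q+\kappa)\le\delta x/2+2\kappa$ bits in this interval. By (A1), the high flows send at least $(R-\delta)x+b$ bits, so their backlog at $t+x$ is no larger than at $t$. Hence this backlog is at most $(n+1)Rx+b$ at all multiples of $x$, and at most $(n+2)Rx+2b$ at all times.

Consequently, the high traffic transmitted by the gate during $(s,t)$ is $(R-\delta)(t-s)-\sum_uI^u(s,t)+O(1)$. The statements on $D_{\mathrm{low}}$ follow from (A1). \qed

\subsection{Proof of Theorem~\ref{thm:circuit}}\label{sec:pcirc}
Simulating machines by piecewise linear maps is classical~\cite{SS,BBKPT}, and accelerating a simulation so that it ends in finite time appears in~\cite{AsM}. A cyclic clock that drives a computation by reflections is used in~\cite{GK15}, and our clock is a spiral of the kind known for the three-dimensional Skorokhod problem~\cite{BEK}. What we need in addition is that errors do not accumulate over an unbounded number of steps. We obtain this by making the data path a contraction.

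Norms are supremum norms, and operations on vectors are componentwise. In this subsection, the constants in $O(E)$ depend only on the circuit and can be computed from it.

\begin{lemma}\label{lem:relu}
From $\cM$, one can compute a dyadic square matrix $A$ with $\|A\|\le1/2$, a dyadic vector $\xi\ge0$ with $\|\xi\|\le1/4$, and an index $h$, with the following properties. Every row of $A$ either is non-negative or has exactly two non-zero entries, which are opposite. For $\tau>0$, the sequence $x_1=\tau\xi$, $x_{n+1}=(Ax_n)^+$ has $(x_n)_h>0$ for some $n$ if and only if $\cM$ halts.
\end{lemma}
\begin{proof}
Represent a configuration by the counters $n_1,n_2$ and by the indicators $q_i\in\{0,1\}$ of the current instruction. One step of $\cM$ is computed in four stages, in which the variables that are still needed are copied:

(i) $z_i=(q_i-n_a)^+$ for every instruction $i$ that tests a counter $a$;

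(ii) $\bar z_i=(q_i-z_i)^+$ for the same instructions;

(iii) the new indicators, which are sums of variables $q_i,z_i,\bar z_i$; the sum $n_a'$ of $n_a$ and of the $q_i$ that increment counter $a$; and the sum $n_a''$ of the $\bar z_i$ that test it;

(iv) the new counters $(n_a'-n_a'')^+$.

Each stage is a map $x\mapsto(A'x)^+$ with rows of the required form. Let $A$ be the block-cyclic matrix of the four stages. Let $\xi$ contain the initial configuration in the first block and $0$ elsewhere, and let $h$ index the indicator of the halting instruction. Multiplying $A$ and $\xi$ by powers of $1/2$ only multiplies each $x_n$ by a positive number.
\end{proof}

\subsubsection{The circuit}
We first prove items 1) and 2) for a circuit that is not normal. Its units are $\sigma$, the timers $S_a$ for $a\in\{9/4,11/4,4,5\}$, the clocks $C_j$ and the vectors $F^j,G^j$ for $j\in\mathbb{Z}/3\mathbb{Z}$, and four final units:
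\begin{align*}
\sigma&=\cl{t-e_\seed},&S_a&=\cl{t-a\sigma},&C_j&=\cl{t-\tfrac32C_{j+1}-2\cdot\mathbf{1}_{j=1}\,\sigma},\\
F^j&=\cl{C_{j+1}+u^j},&G^j&=\cl{C_j-p^j},&Y_\halt&=\cl{d^0_h+d^1_h+d^2_h},\\
Y_\trip&=\cl{Y_\halt+t-Y_\arm-e_\off},&Y_\arm&=\cl{t-Y_\trip},&Y_\out&=\cl{2t-Y_\arm-S_4+S_5}.
\end{align*}
Here we use the abbreviations
\[
p^j=F^j-C_{j+1},\qquad d^j=C_j-G^j,\qquad u^j=Ad^{j-1}+\mathbf{1}_{j=1}\,\rho\,\xi,\qquad\rho=\sigma-2S_{9/4}+2S_{11/4}.
\]
In an $E$-run, $\sigma=\min(t,\tau)+O(E)$ and $S_a=(t-a\tau)^++O(E)$. Thus $\rho=\tilde\rho+O(E)$, where $\tilde\rho$ rises from $0$ to $\tau$ on $[0,\tau]$, returns to $0$ on $[9\tau/4,11\tau/4]$, and is constant elsewhere.

In the next two steps, we assume either that $E=0$, $\tau>0$ and $T\ge4\tau$, or that $T=6\tau$ and $\tau/E$ exceeds a large enough constant.

\subsubsection{The clock}
Let $X_j$ be the argument of the closure in the equation of $C_j$. Let $\hat C_j=\cl{X_j}$ and $Z_j=\hat C_j-X_j\ge0$. Then $\hat C_j=C_j+O(E)$ and
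\[
X_j=t-\tfrac32\hat C_{j+1}-2\cdot\mathbf{1}_{j=1}\min(t,\tau)+O(E).
\]
Let $t_0=0$, and let $t_{n+1}$ be the first time $t\ge\max(t_n,\tau)$ at which $Z_{n+1}(t)=0$; the indices of units are taken modulo $3$. We call $[t_n,t_{n+1}]$ \emph{phase $n$}, and $\ell_n$ is its length. Note that $Z_n(t_n)=0$. For $t$ in phase $n$, we consider in turn the increments over $[t_n,t]$.

$\bullet$ For $n\ge1$, $\hat C_{n+1}$ is constant, because $Z_{n+1}>0$ before $t_{n+1}$. For $n=0$, it increases by $O(E)$, because $X_1\le-t+O(E)$ on $[0,\tau]$ and $Z_1>0$ on $[\tau,t_1)$.

$\bullet$ So $X_n$ increases by $t-t_n+O(E)$. Hence $\hat C_n$ increases by $t-t_n+O(E)$, and $Z_n(t)=O(E)$.

$\bullet$ So $X_{n-1}$ decreases by $(t-t_n)/2+O(E)$. Hence $\hat C_{n-1}$ increases by $O(E)$. Also, $Z_{n-1}(t_n)=O(E)$, trivially for $n=0$ and by the previous item applied to phase $n-1$ otherwise. Thus $Z_{n-1}(t)=(t-t_n)/2+O(E)$.

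$\bullet$ For $n\ge1$, it follows that $Z_{n+1}(t)=Z_{n+1}(t_n)-(t-t_n)+O(E)$. Here $Z_{n+1}(t_n)=\ell_{n-1}/2+O(E)$, by the previous item applied to phase $n-1$. For $n=0$ and $t\ge\tau$, we get $Z_1(t)=2\tau-t+O(E)$.

These constants do not depend on $n$. Therefore $\ell_0=2\tau+O(E)$ and $\ell_n=\ell_{n-1}/2+O(E)$, so that $\ell_n=2^{1-n}\tau+O(E)$ uniformly in $n$, as long as the horizon $T$ is not reached.

Call $n$ \emph{regular} if $2^{-n}\tau\ge K_1E$. We choose $K_1$ such that, for regular $n$, the ratio $\ell_n/(2^{1-n}\tau)$ lies in $[11/12,13/12]$ and $\hat C_n$ increases by at least $2^{-n}\tau$ in phase $n$. The regular phases end before $5\tau$, and before $4\tau$ if $E=0$, so they do not reach the horizon. Fix a regular $n^*\ge2$, the largest one if $E>0$, and let $t^*=t_{n^*+1}$. Since $\tau\le t_1\le9\tau/4$ and $t_2\ge11\tau/4$, the function $\tilde\rho$ rises in phase $0$ and falls in phase $1$.

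We define continuous ideal clocks $\tilde C_j$ with $\tilde C_j(0)=0$. In a phase $n\le n^*$, $\tilde C_j$ is constant if $n\not\equiv j$, and is affine with final value $\hat C_j(t_{n+1})$ if $n\equiv j$. After $t^*$, it has the same increments as $\hat C_j$. Each ideal clock rejoins $\hat C_j$ every third phase, so $\tilde C_j=C_j+O(E)$ on $[0,T]$. In phase $n\le n^*$, only $\tilde C_n$ moves, and $\varphi_n(t)=\tilde C_n(t)-\tilde C_n(t_n)$ increases from $0$ to at least $2^{-n}\tau$.

\subsubsection{The data}
With the ideal clocks and without errors, the equations of $F^j$ and $G^j$ read
\begin{equation}\label{eq:data}
\tilde p^j(t)=\sup_{s\le t}\big(\tilde u^j(s)-\tilde C_{j+1}(t)+\tilde C_{j+1}(s)\big),\qquad
\tilde d^j(t)=\inf_{s\le t}\big(\tilde p^j(s)+\tilde C_j(t)-\tilde C_j(s)\big),
\end{equation}
where $\tilde u^j=A\tilde d^{j-1}+\mathbf{1}_{j=1}\tilde\rho\,\xi$. Write this system as $\tilde d=\Psi(\tilde d)$. Since $\|A\|\le1/2$, the map $\Psi$ is a $1/2$-contraction on continuous functions that vanish at $0$, over any interval $[0,T']$ with $T'\le T$. So it has a unique fixed point $\tilde d$. The run satisfies $\|d-\Psi(d)\|=O(E)$, hence
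\begin{equation}\label{eq:close}
\|d-\tilde d\|=O(E)\quad\text{on }[0,T].
\end{equation}

Let $x_n$ be as in Lemma~\ref{lem:relu}, with $x_0=x_{-1}=0$. We claim that, in every phase $n\le n^*$,
\begin{equation}\label{eq:pulse}
\tilde d^{\,n}=\min(x_n,\varphi_n),\qquad\tilde d^{\,n-1}=(x_{n-1}-\varphi_n)^+,\qquad\tilde d^{\,n+1}=0.
\end{equation}
These formulas define continuous functions, because $\|x_n\|\le2^{-n-1}\tau$. By uniqueness, it suffices to check that they solve~\eqref{eq:data} on $[0,t^*]$.

Assume~\eqref{eq:pulse}. Then $\tilde u^2=0$ in phase $0$ and $\tilde u^0=0$ in phases $0$ and $1$, so~\eqref{eq:data} holds for these indices in these phases. It remains to consider index $n\ge1$ in phases $n-1$, $n$ and $n+1$, up to time $t^*$. Let $y=Ax_{n-1}$ if $n\ge2$ and $y=\tau\xi$ if $n=1$, so that $y^+=x_n$. Every component of $\tilde u^n$ moves monotonically from $0$ to $y$ in phase $n-1$, returns monotonically to $0$ in phase $n$, and is $0$ in phase $n+1$. For $n=1$, this is the shape of $\tilde\rho$. For $n\ge2$, it follows from the form of the rows of $A$, because $\min(a,\varphi)-\min(b,\varphi)$ and $(a-\varphi)^+-(b-\varphi)^+$ are monotone in $\varphi$.

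We now evaluate~\eqref{eq:data}. By induction, both $\tilde p^n$ and $\tilde d^{\,n}$ are $0$ at the start of phase $n-1$. The clock $\tilde C_{n+1}$ is constant in phases $n-1$ and $n$, so $\tilde p^n$ is then the running maximum of $\tilde u^n$. It is non-negative in phase $n-1$ and equals $x_n$ in phase $n$. In phase $n+1$, it equals $(x_n-\varphi_{n+1})^+$. The second equation of~\eqref{eq:data} then gives $0$, $\min(x_n,\varphi_n)$ and $(x_n-\varphi_{n+1})^+$ in the three phases. This proves~\eqref{eq:pulse}.

At time $t^*$, all $\tilde p^j$ and $\tilde d^j$ have norm at most $\|x_{n^*}\|$. By~\eqref{eq:data}, the norm of $\tilde p^j$ over $[t^*,T]$ is at most the larger of $\|x_{n^*}\|$ and the norm of $\tilde u^j$ over $[t^*,T]$. The same relation holds between $\tilde d^j$ and $\tilde p^j$. Since $\tilde\rho=0$ there and $\|A\|\le1/2$, we get $\|\tilde d\|\le\|x_{n^*}\|$ on $[t^*,T]$. If $E>0$, this is at most $2^{-n^*-1}\tau<K_1E$.

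\subsubsection{Item 1)}
Consider a $0$-run with $e_\off=0$. The argument of the closure that defines $Y_\out$ is $t+(t-Y_\arm)-(S_4-S_5)$. The function $t-Y_\arm$ is non-decreasing, because $Y_\trip$ is. The function $S_4-S_5$ has slope $1$ on $[4\tau,5\tau]$ and is constant elsewhere. So there is nothing to prove if $\tau=0$ or $T<4\tau$, and otherwise it suffices to show that $Y_\arm$ is constant after $4\tau$.

Since $\cM$ halts, $(x_n)_h>0$ for some $n$. All phases are regular, so we can take $n^*\ge n$. By~\eqref{eq:close} and~\eqref{eq:pulse}, $Y_\halt>0$ from time $t_{n+1}<4\tau$ on. The equation of $Y_\trip$ then gives $Y_\arm-(t-Y_\trip)\ge Y_\halt>0$. Hence $Y_\arm=\cl{t-Y_\trip}$ is constant from that time on.

\subsubsection{Item 2)}
Now $(x_n)_h=0$ for all $n$. So $\tilde d^j_h$ is $0$ before $t^*$ and $O(E)$ afterwards. By~\eqref{eq:close}, $Y_\halt\le K_2E$ for some constant $K_2$. Let $K\ge K_2+4$. We have $t-Y_\arm\le\min(t,Y_\trip+E)$. As long as $Y_\trip+E\le KE$, the assumption on $e_\off$ gives
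\[
Y_\halt+t-Y_\arm-e_\off\le(K_2+1)E,
\]
and therefore $Y_\trip+E\le(K_2+3)E<KE$. By continuity, this holds on all of $[0,6\tau]$. Thus $Y_\arm=t+O(E)$ and $Y_\out=t-S_4+S_5+O(E)$, which is item~2) for $K$ large enough.

\subsubsection{Normal form}
List the units in the order $\sigma$, $S_a$, $C_j$, $G^j$, $F^j$, $Y_\halt$, $Y_\trip$, $Y_\arm$, $Y_\out$. A weight $w_{ij}$ is positive only if $j$ comes before $i$. We can therefore define recursively
\[
\bar\theta_i=\theta_i+\sum_{j:\,w_{ij}>0}w_{ij}\bar\theta_j.
\]
For every $w_{ij}\ne0$, choose an integer $a\equiv2\pmod3$, odd if $w_{ij}>0$ and even otherwise, such that $\mu=2^{a+1}|w_{ij}|$ is an integer and $a\ge2$. Add $\mu$ separate chains of new units
\[
V_q=\cl{2^{-q}\bar\theta_jt-\tfrac12V_{q-1}},\qquad1\le q\le a,\qquad\text{where }V_0=Y_j.
\]
In the equation of $Y_i$, replace $w_{ij}Y_j$ by the sum of the $\mu$ terms $-\frac12V_a$, and replace $\theta_i$ by $\bar\theta_i$. Give color $0$ to the old units and color $q$ to $V_q$. The new circuit is normal.

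In an $E$-run of the new circuit, $Y_j(t)-Y_j(s)\le\bar\theta_j(t-s)+2E$, since no weight is positive. So both $Y_j$ and $\bar\theta_jt-Y_j$ are within $O(E)$ of their closures. By induction on $q$, we have $V_q=2^{-q}Y_j+O(E)$ for even $q$, and $V_q=2^{-q}(\bar\theta_jt-Y_j)+O(E)$ for odd $q$. Substituting this shows that the old units form an $O(E)$-run of the old circuit. Both items carry over, with a larger $K$. \qed

\subsection{Proof of Theorem~\ref{thm:main}, Item 1)}\label{sec:pstable}
Assume that $\cM$ halts, and fix a specification of utilization less than $1$. The proof holds for every $J$. We use fluid limits, as in~\cite{RS,Dai} and, for adversarial sources,~\cite{Gam00}.

\subsubsection{Fluid limits}
Take $a_n\to\infty$, a sequence of trajectories, and times $s_n$ at which their backlogs are at most $a_n$. Consider the backlogs at time $s_n+a_nt$ and the traffic counts over $(s_n,s_n+a_nt)$, for every flow and node, all divided by $a_n$. Before the division, these functions are Lipschitz up to an additive constant. So a subsequence converges, uniformly on compact sets, to Lipschitz functions. We call the limit a \emph{fluid limit}; its initial backlog is at most $1$.

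In a fluid limit, the source of $f$ has rate at most $r_f$, and (A1), (A2), \eqref{eq:idle} and Theorem~\ref{thm:gate} hold with all additive constants equal to $0$. In particular, high flows have no backlog at gates. Of the $J+1$ consecutive limiters of $f_\off$, only the first can have a backlog, so we treat them as one. Statements about rates below hold almost everywhere. We use the fact that the input and output rates of a queue agree almost everywhere on the set of times where it is empty.

We show that there is a time $T^*$ at which every fluid limit is empty. This implies stability. Indeed, there is then an $a>0$ such that, in every trajectory, $B(s)\le a$ implies $B(s+aT^*)\le a$; otherwise, counterexamples with $a_n\to\infty$ would give a fluid limit with backlog at least $1$ at time $T^*$. So $B\le a$ at all multiples of $aT^*$, and $B\le a+\sum_f(b_f+r_faT^*)$ at all times.

\subsubsection{Mutual exclusion}
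Fix a fluid limit. Let $U$ be the total backlog of the circuit flows at the gates $\Logic(i)$, at their private limiters and at $\vc$. Let $W$ be the backlog of $\vr$.

If $U>0$, then $\vc$ transmits at rate $1$. Indeed, a flow that is backlogged at its logic gate or at its limiter leaves this limiter at rate at least $L-\max_i\theta_i>1$, in which case $\vc$ cannot be empty. By~\eqref{eq:gate}, every gate $\Lock(f)$ then passes its low flow at rate at most $\lambda$. Likewise, if $W>0$, every gate $\Store(f)$ passes its low flow at rate at most $\lambda$.

Since $(N+m)\lambda\le1/8$, both $U$ and $W$ decrease at rate at least $1/2$ when both are positive. Hence $\min(U,W)=0$ from time $2$ on. At time $2$, the circuit flows have backlog at most $2$ beyond $\vin$, and this backlog decreases at rate at least $1/2$ while $U>0$. So $U(t^\circ)=0$ for some $t^\circ\in[2,6]$.

\subsubsection{The flow $g_0$ is not held back}
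\begin{lemma}\label{lem:open}
After $t^\circ$, the total unused capacity of the feeders of $\Chk$ grows at rate at least $P$.
\end{lemma}
\begin{proof}
When $U=0$, the node $\vc$ is empty, so every circuit flow leaves its limiter at rate at most $1$. The claim then follows from $L-1\ge P$.

Now consider a maximal interval after $t^\circ$ on which $U>0$. It is finite, by the argument that gave $t^\circ$. Shift time so that it is $(0,T)$; then $U(0)=0$. On this interval $W=0$, so $\vr$ transmits at rate at most $m\lambda$. A backlogged gate $\Store(f)$ thus releases $f$ at a rate greater than $H-1$, hence greater than the line rate of the next node. It receives $f$ at rate at most $1/2$.

Each circuit flow $f$ therefore goes through the following stages, any of which may be empty or be cut short by $T$. First, $\Store(f)$ drains, while the backlog of $f$ at the next node strictly increases. From then on, $\Store(f)$ is empty and releases $f$ at rate at most $1/2$. Next, the backlog of $f$ at its logic gate, if it has one, decreases; it is $0$ from some time $\alpha_f$ on. Last, the backlog of $\Lim(f)$ decreases; it is $0$ from some time $\zeta_f$ on. In summary, $f$ is backlogged at its logic gate on $(0,\alpha_f)$, is backlogged at its limiter on $(\alpha_f,\zeta_f)$, and leaves its limiter at rate at most $1/2$ on $(\zeta_f,T)$. For $f_\seed$ and $f_\off$, this holds with $\alpha_f=0$.

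Let $\zeta=\min_{f\ne f_\seed}\zeta_f$. On $(\zeta,T)$, one feeder of $\Chk$ has unused rate at least $L-1/2\ge P$. It remains to treat $[0,\zeta]$. Define $Y_i$, $X_i$ and the inputs as for~\eqref{eq:embed}; we show that they form a $0$-run on $[0,\zeta]$.

First, $e_\off=0$ on $[0,\zeta]$. Let $\tau=\zeta_{f_\seed}$. The input $e_\seed$ is $0$ before $\tau$, and has slope at least $(L-1/2)/2\ge1$ afterwards. So $\cl{t-e_\seed}=\min(t,\tau)$.

Next, consider a unit $i$. Name its two flows $f$ and $\bar f$ so that $\alpha_f\le\alpha_{\bar f}$. By~\eqref{eq:idle} and~\eqref{eq:embed}, both limiters have unused capacity $\cl{X_i}$ on $[0,\alpha_f]$. Suppose that $\alpha_f<\zeta$. On $(\alpha_f,\zeta)$, $\Lim(f)$ is backlogged. The limiter $\Lim(\bar f)$ receives data at rate at least $2(L-\theta_i)-1/2>L$ before $\alpha_{\bar f}$, and is backlogged afterwards. So both unused capacities, one of which is $Y_i$, are constant on $[\alpha_f,\zeta]$. At time $\alpha_f$, the backlog of $\Lim(f)$ equals $Y_i-X_i$. Afterwards, this backlog has slope at most $1/2-L$, whereas $Y_i-X_i$ has slope at least $-\theta_i>1/2-L$. Hence $X_i\le Y_i$ on $[\alpha_f,\zeta]$, and $Y_i=\cl{X_i}$ continues to hold.

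By item~1) of Theorem~\ref{thm:circuit}, each of the $4P$ copies of $Y_\out$ has slope at least $1$ on $[0,\zeta]$.
\end{proof}

\subsubsection{The fluid limit empties}
Say that a node \emph{clears} if it is empty forever after some time that does not depend on the fluid limit. The total backlog at time $t$ is at most $1+t\sum_fr_f$. Since the utilization is less than $1$, a node clears if, after such a time, every flow reaches it at a rate no greater than its source rate.

Thus $\vin$ clears. The rate of $g_0$ is less than $P$, the line rate of $\Lim(g_0)$. By Lemma~\ref{lem:open} and Theorem~\ref{thm:gate}, $\Chk$ clears, and then so does $\Lim(g_0)$. By induction on $i$, the gates where $g_i$ or $g_i'$ is low clear in path order, and then so do the limiters of these two flows. Then all gates $\Hold(f)$ clear.

The remaining backlog consists of $U$, $W$, and the backlogs of the gates $\Store(f)$ and $\Lock(f)$. It is fed at rate at most $1/2$. It is drained at rate $y+z$, where $y$ and $z$ are the output rates of $\vc$ and $\vr$. If $U>0$ or $W>0$, then $y+z\ge1$. Suppose that $U=W=0$. If some $\Lock(f)$ is backlogged, then $z\ge\lambda+1-y$. If some $\Store(f)$ is backlogged, then $y\ge\lambda+H-z$. So the remaining backlog decreases at rate at least $1/2$ whenever it is positive, and all nodes clear. \qed

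\subsection{Proof of Theorem~\ref{thm:main}, Item 2)}\label{sec:punstable}
Assume that $\cM$ does not halt. All packets have size $1$. While the source of $f$ is \emph{on}, it emits one packet at every multiple of $1/r_f$, counted from the start of the trajectory. Sources are off unless stated otherwise. This complies with $\cS$.

We say that the network is \emph{ready at scale $T$} if $\Lim(g_0)$ holds $PT$ bits, $\Chk$ holds no data of $g_0$, the circuit flows have at most $30NHP\,T$ bits in the network, and the other flows have none. We show that, if $T$ is large enough, the sources can bring the network from this state to a state that is ready at a scale $T'\ge2T$. The constants in $O(1)$ are computable and do not depend on $T$ or on the burst of $g_0$.

\subsubsection{Amplification}
As in~\cite{CLB,And}, we let a flow accumulate a burst by delaying it at many successive nodes. Take the ready time as origin, and let $t_{-1}=0$ and $t_i=\gamma^iT$ for $i\ge0$. For $i\ge1$, the sources of $g_i$ and $g_i'$ are on during $[0,t_{i-1}]$. We claim that each of $\Lim(g_i)$ and $\Lim(g_i')$ has unused capacity $O(1)$ during $[t_{i-1},t_i]$, and has $O(1)$ bits of its flow left to transmit at time $t_i$.

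This is clear for $i=0$. Assume it for all $j<i$, and let $g\in\{g_i,g_i'\}$. By time $t_{j-1}$, the gate $\Amp(g,j)$ has passed no more of $g$ than the gate before it (and nothing if $j=0$). By~\eqref{eq:gate}, it passes at most $\lambda(t_j-t_{j-1})+O(1)$ bits of $g$ during $[t_{j-1},t_j]$. By induction on $j$, it has passed at most $\lambda t_j+O(1)$ bits by time $t_j$. Conversely, every gate always offers rate $\lambda$ with bounded latency. So $\Lim(g)$ has transmitted $\lambda t_{i-1}+O(1)$ bits by time $t_{i-1}$, and the number of bits left is
\[
(2\Theta-\lambda)t_{i-1}+O(1)=P(t_i-t_{i-1})+O(1).
\]
After $t_{i-1}$, the feeders of the gates $\Amp(g,j)$ transmit $O(1)$ bits. These gates and $\Lim(g)$ then offer rate $P$ with bounded latency, which proves the claim.

Meanwhile, the circuit flows drain. The node $\vin$ serves them at rate $1/2$. Each of the next four stages (stores, logic gates, private limiters and $\vc$) serves them at rate at least $1$, with bounded latency. So they have left the network by time $180NHP\,T+O(1)$. By~\eqref{eq:k}, this is before $t_{k-1}$.

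\subsubsection{Charging the reset flows}
The reset sources are on during $[t_{k-1},t_k]$, an interval of length $T_1=(\gamma-1)\gamma^{k-1}T$. By Theorem~\ref{thm:gate}, every gate $\Hold(f)$ holds $\lambda T_1+O(1)$ bits at time $t_k$. From then on, $\Hold(f)$ and $\Lock(f)$ offer rate at least $1$. So the last reset packet reaches $\vr$ within a time $\lambda T_1+O(1)$. During this time, $\vr$ receives at least $3H\lambda T_1-O(1)$ bits and transmits at most $H\lambda T_1+O(1)$. It then remains busy for a time $T_2$ with
\[
2\lambda T_1-O(1)\le T_2\le6\lambda T_1+O(1).
\]
We now move the time origin to the end of this busy period.

\subsubsection{Running the circuit}
Let $\tau=\lambda T_2/(7H)$. The source of $f_\seed$ is on during $[-L\tau/\lambda,0]\subset[-T_2,0]$, and the other circuit sources are on during $[-T_2,0]$. In this step, no constant depends on $J$: the constants of Theorem~\ref{thm:gate} do not, and the network holds no circuit traffic just before time $-T_2$.

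By~\eqref{eq:gate}, a store passes at most $\lambda x+O(1)$ bits of its low flow in any subinterval of $[-T_2,0]$ of length $x$. So each logic gate and each private limiter of a circuit flow holds $O(1)$ bits during $[-T_2,0]$. At time $0$, $\Store(f_\seed)$ holds $L\tau+O(1)$ bits and every other store holds $7H\tau+O(1)$ bits.

After time $0$, the stores release their low flows at rate $H+\lambda$, up to $O(1)$ bits, until they are empty. Except for $f_\seed$, this lasts beyond $6\tau$. Hence both low flows of every logic gate are backlogged from time $O(1)$ to time $6\tau$, and~\eqref{eq:embed} holds on $[0,6\tau]$. Moreover, $e_\seed=\frac L2(t-\tau)^++O(1)$, so $\cl{t-e_\seed}=\min(t,\tau)+O(1)$.

The output of $\Lim(f_\off)$ is that of the first private limiter of $f_\off$, delayed by exactly $\Delta=J/L$. If $T_2\ge\Delta$, it is therefore at most $\lambda\min(t,\Delta)+L(t-\Delta)^++O(1)$ over $(0,t)$. Since $L-\lambda\ge2$, we get $e_\off\ge\min(t,\Delta)-O(1)$.

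By~\eqref{eq:idle}, there is thus a computable $E>0$, independent of $J$, with the following properties on $[0,6\tau]$. The unused capacities $Y_i$ form an $E$-run with seed $\tau$; the unused capacity of $\Lim(f_i')$ is within $E$ of $Y_i$; and $e_\off\ge\min(t,\Delta)-E$. The computation of $E$ does not use the assumption that $\cM$ does not halt. \emph{We choose $J=\lceil LKE\rceil$.} Item~2) of Theorem~\ref{thm:circuit} then applies to every copy of the output, once $T$ is large enough.

\subsubsection{Charging $g_0$}
The source of $g_0$ is on during $[4\tau,5\tau]$ and emits $2\Theta\tau+O(1)$ bits. In this interval, the limiters of the output units have unused capacity $O(1)$, by Theorem~\ref{thm:circuit}, and $\Lim(f_\off)$ is busy. For every other unit $i$, each of the two limiters has unused capacity at most $\theta_i\tau+O(1)$. By~\eqref{eq:gate} and the definition of $\Theta$, $\Chk$ passes at most $\Theta\tau+O(1)$ bits of $g_0$. So it holds at least $\Theta\tau-O(1)$ of them at time $5\tau$.

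During $[5\tau,6\tau]$, the $4P$ copies of the output make $\Chk$ offer rate at least $4P$ with bounded latency. So the last packet of $g_0$ reaches $\Lim(g_0)$ within a time $\Theta\tau/(2P)+O(1)<\tau$. In this time, $\Lim(g_0)$ transmits at most $\Theta\tau/2+O(1)$ bits. It then holds $PT'$ bits, where, by $\Theta\ge1$ and~\eqref{eq:k},
\[
T'\ge\frac{\tau}{2P}-O(1)\ge\frac{\lambda^2(\gamma-1)\gamma^{k-1}}{7HP}\,T-O(1)\ge30T-O(1).
\]
The circuit flows have at most $14NH\tau+N\le30NHP\,T'$ bits in the network. The reset flows and the other amplifier flows have left it. So there is a computable $T_0$ such that, if $T\ge T_0$, the network is now ready at a scale $T'\ge2T$. Both $T'$ and the duration of the cycle are at most a constant times $T$.

\subsubsection{Start and growth}
At the start of the trajectory, $g_0$ emits $b$ packets at once. The line rate of $\Chk$ is at least $2P$, so the network becomes ready at a scale of at least $b/(2P)-O(1)$. We choose $b$ such that this exceeds $T_0$, and we set $b_{g_0}=b+1$. Repeating the cycle gives scales $T^{(n)}$ with $T^{(n+1)}\ge2T^{(n)}$. The $n$-th ready state occurs at a time $O(T^{(n)})$ and has backlog at least $PT^{(n)}$. Hence $\limsup B(t)/t>0$.

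With $\lmax=1$ and integer quanta, DRR is $3$-fair. Together with Section~\ref{sec:classes}, this completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollaries~\ref{cor:limits} and~\ref{cor:gps}}
Item~1) of Corollary~\ref{cor:limits} is immediate. For item~2), a valid method returns an infinite bound on $(\cN,\cS)$ whenever $\cM$ does not halt. If it returned finite bounds whenever $\cM$ halts, it would decide halting. For item~3), larger rates allow more trajectories, so the critical utilization is $1$ if $\cM$ halts and at most $\varepsilon$ otherwise; and $\varepsilon$ can be taken arbitrarily small.

For item~4), suppose that there is a computable bound, and fix an implementation of DRR. Enumerate the finite sequences of unit packets with rational emission times that comply with $\cS$. Simulate each of them, and stop when a delay exceeds the bound. The trajectory of Section~\ref{sec:punstable} has rational emission times, so this search stops if and only if $\cM$ does not halt. Running it in parallel with $\cM$ would decide halting.

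For Corollary~\ref{cor:gps}, the proof of Section~\ref{sec:pstable} applies unchanged if $\cM$ halts. Otherwise, take the trajectory of Section~\ref{sec:punstable} for DRR with one flow per class, and divide time and data by $T^{(n)}$. A subsequence converges, uniformly on compact sets, to a fluid evolution that starts empty, has source rates at most $r_f$, and satisfies (A1) and (A2) with $\kappa=0$. This is a trajectory of the GPS network. For fixed $j$, the rescaled time of the $(n+j)$-th ready state is bounded as $n\to\infty$, and its rescaled backlog is at least $2^jP$. So the limit has unbounded backlog. \qed

\section{Conclusion}\label{sec:conc}
We showed that, for DRR networks with exact line rates and per-port quanta, no algorithm separates instability at utilization $\varepsilon$ from stability at all utilizations below $1$. This holds even when no class has a cyclic dependency. Methods such as PLP-DRR can be improved, but no terminating method can come within a constant factor of the true stability region on all these networks. Guarantees of that kind require restrictions on the topology or on the configuration.

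The construction uses long paths, very different line rates, and quanta that vary from port to port. The last feature cannot be removed for GPS networks, which are stable below full utilization when every flow has the same weight at all nodes~\cite{PG}. We leave open whether stability is decidable with two or three feed-forward classes, with feed-forward classes that each keep one quantum throughout the network, or with ports that are only required to offer a strict service curve and may transmit faster.

\end{document}
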